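# THE ARTIFICIAL COMPOSITE LAYER IN THE FINITE ELEMENT MAXIMIZATION OF THE p-LAPLACIAN ENERGY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what the finite element solutions of the relaxed two-phase energy maximization problem look like when the exact optimal design contains no mixture. We assume that the phases meet along a smooth nondegenerate interface, that the state is well approximated away from it, and that the mesh is piecewise periodic near it. For Lagrange elements of any degree $m$, any $p\in(1,\infty)$ and any dimension $N\ge2$, we prove that the discrete designs replace the interface by a composite layer on the scale $h^{2m/(2m+1)}$, which is much larger than the mesh size. The layer has a limit profile depending only on $m$ and on the contrast parameter, and its local thickness is given by a cell problem. The energy error is asymptotic to an identified positive constant times $h^{4m/(2m+1)}$. For the $P_1$–$P_0$ scheme, the profile is expressed by the square of a solution of Airy's equation. In this case exactly one fixed threshold level recovers the optimal shape up to $o(h^{2/3})$, and this level is smaller than $1/2$.

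**Key words.** optimal design, two-phase material, p-Laplacian operator, finite elements, transition layer, Airy equation

**AMS subject classifications.** 49M25, 49J45, 65N30

## 1. Introduction

This paper studies the designs that the finite element method produces for the following problem. Two materials with diffusion constants $0<\alpha<\beta$ fill a bounded open set $\Omega\subset\mathbb R^N$, $N\ge2$. Given $p\in(1,\infty)$ and $0<\kappa<|\Omega|$, the region $\omega$ occupied by the first material is to solve

$$
\max_{|\omega|\le\kappa}\int_\Omega \mathsf c_\omega|\nabla u|^p\,dx,\qquad -\operatorname{div}(\mathsf c_\omega|\nabla u|^{p-2}\nabla u)=f,\qquad u\in W^{1,p}_0(\Omega),\tag{1.1}
$$

where $\mathsf c_\omega=\alpha\chi_\omega+\beta(1-\chi_\omega)$. A maximizer need not exist. The relaxation was found in [13] for $p=2$ and in [8] for general $p$. After dividing $f$ by $\beta$, it reads

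$$
\hat{\mathcal F}=\min\mathcal F(\theta,u),\qquad \mathcal F(\theta,u)=\frac1p\int_\Omega\frac{|\nabla u|^p}{(1+c\theta)^{p-1}}\,dx-\int_\Omega fu\,dx,\tag{1.2}
$$

with $c=(\beta/\alpha)^{1/(p-1)}-1$. The minimum is taken over the *admissible* pairs, those with $u\in W_0^{1,p}(\Omega)$, $0\le\theta\le1$ and $\int_\Omega\theta\le\kappa$. Where $0<\theta<1$, the material is a laminated composite.

For $p=2$, computations for (1.2) go back to [11], [12], and adaptive and nonconforming methods are analyzed in [2], [5]. For general $p$, Casado-Díaz, Conca and Vásquez-Varas [9] discretize $u$ by $P_1$ elements and $\theta$ by $P_0$ elements. They prove that the minimum changes by $O(h)$ if, among other assumptions, the optimal $\theta$ and $\nabla u$ have bounded variation. The general theory of degenerate convex problems ([6]; see [7, section 1.2] for a recent account) bounds the energy error by the squared best approximation error of $\nabla u$. For $p=2$, this gives only order $h$ when the mesh cuts across a jump of $\nabla u$, whatever the degree.

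The test case of [9] is a disc, where the optimal design contains no composite. This suggests a question: *if the exact design is unmixed, how much composite does the discretization create, and how is it distributed?* One might expect a single row of mixed elements along the interface. We show that this is not what happens.

Suppose that the interface is smooth and nondegenerate, that the state is well approximated away from it, and that the mesh is piecewise periodic near it; see (H1)–(H4) below. For elements of degree $m$, the discrete design then has a composite layer on the scale $h^{2m/(2m+1)}$. We determine its profile, its local thickness, and the leading terms of the energy and flux errors. Thus no polynomial degree reaches second order in the energy. For the scheme of [9], we find the profile in closed form, and we find the level at which $\theta$ should be cut to recover the shape.

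The mechanism is as follows. Spreading the interface over a width $\varepsilon$ costs an energy of order $\varepsilon^2$. Inside the spread interface, an error in the normal derivative of $u$ can be absorbed by $\theta$, but a tangential error cannot. The mesh forces a tangential error of size $(h/\varepsilon)^m$, which costs $\varepsilon(h/\varepsilon)^{2m}$. The two costs balance at $\varepsilon=h^{2m/(2m+1)}$.

The closest earlier analysis that we know of is that of Caillaud and Chambolle [4]. They show that isotropic finite differences for total variation denoising blur a straight diagonal edge, with an energy error of order $h^{2/3}$. Our proof uses the blow-up method of Fonseca and Müller [10], correctors as in periodic homogenization [1], and an energy argument for compact support in the spirit of Bernis [3]. We have not found the layer or the asymptotic formulas below in the literature on (1.2).

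Section 2 recalls the optimality conditions. Section 3 states the results, and section 4 proves them. Section 5 works out the case of a ball.

## 2. Previous results

We assume $f\in L^\infty(\Omega)$ and write
$$A=1+c,\qquad a=1+c\theta,\qquad p'=p/(p-1).$$
Likewise $\hat a=1+c\hat\theta$, $a_h=1+c\theta_h$, and so on. For a unit vector $\nu$, $P_\nu$ denotes the orthogonal projection onto $\nu^\perp$.

**Proposition 2.1** ([8, Theorem 3.1], [9, Proposition 2.1]). *An admissible pair $(\hat\theta,\hat u)$ solves (1.2), with a multiplier $\mu>0$ for the volume constraint, if and only if*

$$
\hat a=\max\{1,\min\{A,|\nabla\hat u|/\mu\}\},\qquad \int_\Omega\hat\theta\,dx=\kappa,\qquad-\operatorname{div}\hat\sigma=f,\tag{2.1}
$$

*where $e=\nabla\hat u/\hat a$ and $\hat\sigma=|e|^{p-2}e$.*

Fix such a solution and set

$$
g=\frac{|e|^p-\mu^p}{p'},\qquad B(\xi,\eta)=\frac{|\xi|^p}p-|\eta|^{p-2}\eta\cdot\xi+\frac{|\eta|^p}{p'}\ge0 .
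$$

The state equation gives $\mathcal F(\theta,u)=\int aB(\nabla u/a,e)-\frac1{p'}\int a|e|^p$. By (2.1), $g(\hat a-a)\ge0$ whenever $1\le a\le A$. Hence every admissible pair satisfies

$$
\mathcal F(\theta,u)-\hat{\mathcal F}=\int_\Omega aB\Big(\frac{\nabla u}a,e\Big)dx+\int_\Omega|g|\,|a-\hat a|\,dx+\frac{c\mu^p}{p'}\Big(\kappa-\int_\Omega\theta\,dx\Big),\tag{2.2}
$$

and all three terms are nonnegative. Taylor's formula and convexity also give

$$
B(\eta+\xi,\eta)=\frac{\mu^{p-2}}2\big(|P_\nu\xi|^2+(p-1)(\xi\cdot\nu)^2\big)+o(|\xi|^2)\quad\text{as }(\xi,\eta)\to(0,\pm\mu\nu),\tag{2.3}
$$

$$
B(\eta+\xi,\eta)\ge C^{-1}\min\{|\xi|^2,|\xi|\}\quad\text{if }\mu/2\le|\eta|\le2\mu.\tag{2.4}
$$

## 3. Discretization and main results

We make two assumptions on the solution.

**(H1)** We have $\mu>0$, $\hat u\in W^{1,\infty}(\Omega)$ and $\hat\theta=\chi_\omega$. The set $\Gamma=\Omega\cap\partial\omega$ is a nonempty smooth compact hypersurface without boundary, with $\omega$ on one side. Let $d$ be the signed distance to $\Gamma$, positive in $\omega$. For some $\rho>0$, $\hat u$ is $C^2$ on each closed half of the tube $\{|d|\le\rho\}\subset\Omega$.

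We take $\rho$ small, denote by $\Pi$ the projection of the tube onto $\Gamma$, and put $\nu=\nabla d$.

**(H2)** The function $g$ is $C^1$ near $\Gamma$, $k:=\partial_\nu g>0$ on $\Gamma$, and $|g|\ge C^{-1}\min\{|d|,1\}$ a.e. in $\Omega$.

Let $\mathcal T_h$ be shape regular conforming triangulations of polytopes $\Omega_h\subset\Omega$ containing the tube, by simplices of diameter at most $Ch$. Fix $m\ge1$. Let $V_h$ consist of the continuous piecewise polynomials of degree at most $m$ that vanish on $\partial\Omega_h$. Let $\Theta_h$ consist of the possibly discontinuous piecewise polynomials of degree at most $m-1$. Both are extended by zero to $\Omega$. We define

$$
\mathcal F_h^*=\min\{\mathcal F(\theta,u):(\theta,u)\in\Theta_h\times V_h\text{ admissible}\}.\tag{3.1}
$$

For $m=1$ this is the scheme of [9]. Let $I_h$ be Lagrange interpolation into $V_h$, with the value zero at boundary nodes.

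**(H3)** $|\Omega\setminus\Omega_h|=O(h^2)$, and $\int_{\{|d|>r\}}B(\nabla I_h\hat u,\nabla\hat u)\,dx=O(h^2)$ for each $r>0$.

**(H4)** Finitely many disjoint open sets $U_j$ cover $\Gamma$ up to a set of zero surface measure. On $U_j$, the mesh coincides with $x_h^j+h\mathcal T^j$, where $x_h^j\in\mathbb R^N$ and $\mathcal T^j$ is a periodic triangulation of $\mathbb R^N$.

Assumption (H3) is the usual interpolation estimate away from the interface. Assumption (H4) includes uniform refinements of a planar triangulation whose edges meet $\Gamma$ in a set of zero length.

The mesh enters the result through a cell problem. Let $\mathcal T$ be a triangulation with period lattice $\Lambda$ and period cell $Y$. Let $S$ be its Lagrange space of degree $m$, $S_\sharp$ the subspace of periodic functions, and $I$ the interpolation operator. For a unit vector $\nu$, put

$$
q_\nu(X)=\frac{(X\cdot\nu)^{m+1}}{(m+1)!},\qquad\gamma(\nu)=\min_{w\in S_\sharp}\frac1{|Y|}\int_Y|P_\nu\nabla(Iq_\nu+w)|^2\,dX.\tag{3.2}
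$$

The integrand is periodic, because $Iq_\nu-q_\nu$ is periodic and $P_\nu\nabla q_\nu=0$. For $z\in\Gamma\cap U_j$, using the function $\gamma$ of $\mathcal T^j$, we define

$$
\ell(z)=\Big(\frac{2\mu^p\gamma(\nu(z))}{k(z)}\Big)^{\frac1{2m+1}},\qquad M=\int_\Gamma k\ell^2\,dz.\tag{3.3}
$$

The profile comes from a problem on the line. Let $H(t)=1$ for $t<0$ and $H(t)=A$ for $t>0$. For $a\in W^{m,2}_{loc}(\mathbb R)$ with $1\le a\le A$, set

$$
J=J_1+J_2,\qquad J_1(a)=\int_{\mathbb R}\frac{|a^{(m)}|^2}{4a}\,dt,\qquad J_2(a)=\int_{\mathbb R}|t|\,|a-H|\,dt.
$$

**Proposition 3.1.** *The functional $J$ has a unique minimizer $a_*$, and $a_*=H$ outside a bounded interval. With $K=J(a_*)>0$,*

$$
\int_{\mathbb R}(a_*-H)\,dt=0,\qquad J_1(a_*)=\frac{2K}{2m+1}.\tag{3.4}
$$

Both $K$ and $\theta_*=(a_*-1)/c$ depend only on $m$ and $c$. We put

$$
\varepsilon=h^{\frac{2m}{2m+1}},\qquad\theta_h^\circ(x)=\theta_*\Big(\frac{d(x)}{\varepsilon\,\ell(\Pi x)}\Big)
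$$

at the points of the tube where $\ell(\Pi x)>0$, and $\theta_h^\circ=\hat\theta$ elsewhere.

**Theorem 3.1.** *Under (H1)–(H4), we have $M>0$ and*

$$
\mathcal F_h^*-\hat{\mathcal F}=\big(KM+o(1)\big)\,h^{\frac{4m}{2m+1}}.\tag{3.5}
$$

*Moreover, let $(\theta_h,u_h)$ be any admissible pairs with $u_h\in V_h$ and $\mathcal F(\theta_h,u_h)\le\mathcal F_h^*+o(\varepsilon^2)$. Then*

$$
\|\theta_h-\theta_h^\circ\|_{L^1(\Omega)}=o(\varepsilon),\tag{3.6}
$$

$$
\int_\Omega a_hB\Big(\frac{\nabla u_h}{a_h},e\Big)dx=\Big(\frac{2KM}{2m+1}+o(1)\Big)\varepsilon^2.\tag{3.7}
$$

*Remark* 3.1. By (3.6), the amount of artificial mixture is

$$
\int_\Omega\theta_h(1-\theta_h)\,dx\sim\varepsilon\int_\Gamma\ell\,dz\int_{\mathbb R}\theta_*(1-\theta_*)\,dt,
$$

and $\varepsilon/h\to\infty$. This holds for all discrete minimizers, and for the iterates of any algorithm once their optimization error is $o(\varepsilon^2)$. Since $\theta_h$ need not belong to $\Theta_h$, enlarging the design space does not remove the layer.

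Formula (3.7) measures the error of the discrete flux $\sigma_h=a_h^{1-p}|\nabla u_h|^{p-2}\nabla u_h$. For $p=2$, its left-hand side is $\frac12\int a_h|\sigma_h-\hat\sigma|^2$.

**Theorem 3.2.** *Let $m=1$. There are $t_-<0<t_+$ and a strictly increasing function $b$ on $[t_-,t_+]$ such that*

$$
b''+tb=0,\qquad b(t_-)=1,\qquad b(t_+)=\sqrt A,\qquad b'(t_\pm)=0.\tag{3.8}
$$

*We have $a_*=b^2$ on $[t_-,t_+]$, $a_*=H$ elsewhere, and $K=(At_+^2-t_-^2)/2$.*

*For $s\in(0,1)$, define $t_s$ by $\theta_*(t_s)=s$. Under the assumptions of Theorem 3.1,*

$$
\big|\{\theta_h>s\}\,\triangle\,\omega\big|=\Big(|t_s|\int_\Gamma\ell\,dz+o(1)\Big)h^{2/3}.\tag{3.9}
$$

*The leading term vanishes only at the level $s_*=\theta_*(0)$. This level depends only on $c$, and $0<s_*<1/2$.*

Thus rounding the computed design at $1/2$ leaves a systematic error of order $h^{2/3}$. Rounding at $s_*$ removes it, without any knowledge of the load or of the mesh orientation.

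*Remark* 3.2. For $f=1$ and a smooth domain with connected boundary, an unmixed optimum exists only in a ball [8, Theorem 4.2]. For other loads the interface can have any shape.

Indeed, let $p\ge2$, let $d$ be the signed distance to the boundary of a smooth bounded domain, positive outside, and let $\Omega=\{d<\rho\}$ with $\rho$ small. Take a smooth nondecreasing $\psi$ that vanishes on $(-\infty,-\rho]$, with $\psi(0)=1$ and $\psi'(0)>0$. Then

$$\hat u=\int_d^\rho H\psi\,dt,\qquad\omega=\{0<d<\rho\},\qquad f=\operatorname{div}(\psi(d)^{p-1}\nabla d)$$

satisfy (2.1), (H1) and (H2), with $\mu=1$ and $\kappa=|\omega|$.

## 4. Proof of the main results

We set $\delta=h/\varepsilon$, so that $\varepsilon=\delta^{2m}$ and $h^2=\varepsilon^2\delta^2$.

We first identify $e$ on $\Gamma$. Its two traces $e^\pm$ have modulus $\mu$, because $g$ is continuous and changes sign across $\Gamma$. Continuity of the normal flux gives $e^+\cdot\nu=e^-\cdot\nu$, and hence $|P_\nu e^+|=|P_\nu e^-|$. Continuity of $\hat u$ gives $AP_\nu e^+=P_\nu e^-$. Both tangential parts therefore vanish. Thus $e$ is Lipschitz in the tube, and

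$$
e=\varsigma\mu\nu\quad\text{on }\Gamma,\tag{4.1}
$$

where $\varsigma=\pm1$ is constant on each component. We may assume $|e|\ge\mu/2$ in the tube.

*Proof of Proposition 3.1.* The direct method gives a minimizer $a$, and $K>0$ because $H$ is discontinuous.

Let $w=A-a$. For $s\ge1$, put $\Xi(s)=\int_s^\infty(|w^{(m)}|^2+w)\,dt$. If $\Xi(s)>0$, let $L=\Xi(s)^{1/(2m+1)}$. On $(s,\infty)$, compare $a$ with $A-\chi w$, where $\chi$ is a cutoff passing from $1$ to $0$ in $(s,s+L)$. Minimality and interpolation of the intermediate derivatives give

$$
\Xi(s+L)\le C\int_s^{s+L}\big(|w^{(m)}|^2+L^{-2m}w^2\big)\,dt.
$$

On $(s,s+L)$, Sobolev's inequality gives
$$w\le C\big(L^{-1}\Xi(s)+L^{m-1/2}\Xi(s)^{1/2}\big)\le CL^{2m}.$$
Hence $\Xi(s+L)\le C(\Xi(s)-\Xi(s+L))$, that is, $\Xi(s+L)\le\frac C{C+1}\Xi(s)$. When we iterate this inequality, the lengths $L$ decay geometrically, so $\Xi$ vanishes at a finite point. The same argument applies at $-\infty$.

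The functional $J_2(a)=\int t(H-a)\,dt$ is affine, and $J_1$ is convex. For two minimizers, equality in the convexity inequality for $(a,r)\mapsto r^2/a$ forces $a_1^{(m)}/a_1=a_2^{(m)}/a_2$ a.e. They therefore solve the same linear differential equation, with an $L^2$ coefficient, and both equal $1$ near $-\infty$. So they coincide.

Finally, stationarity under translations gives the first identity in (3.4). Stationarity under dilations gives $(2m-1)J_1(a_*)=2J_2(a_*)$, which is the second. ∎

We turn to the cell problem. Call $\nu$ *aligned* if some hyperplane normal to $\nu$ meets the interior of no simplex of $\mathcal T$. Such a direction is normal to a face, so there are only finitely many. We write $y=X\cdot\nu$, $P=P_\nu$ and $\Delta_\lambda U=U(\cdot+\lambda)-U$.

**Lemma 4.1.** *The function $\gamma$ is continuous and vanishes exactly at the aligned directions. If $\nu$ is not aligned, the following hold.*

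1. *For each $r>0$ there are $r',C>0$ such that every $U\in S$ admits a polynomial $Q(y)$ of degree at most $m$ with*
$$\|\nabla U-\nabla Q\|_{L^\infty(B_r)}\le C\|P\nabla U\|_{L^1(B_{r'})}.$$

2. *Let $\zeta=P\nabla(Iq_\nu+w)$, with $w$ optimal in (3.2), and fix $\lambda_0\in\Lambda$ with $\lambda_0\cdot\nu\ne0$. There are finitely many $\lambda_i\in\Lambda$ and bounded, compactly supported fields $\Psi_i$ such that, for all $U\in S$,*

$$
\int_Y\Big(\zeta\cdot\nabla U-\frac{\gamma(\nu)}{(\lambda_0\cdot\nu)^m}\Delta_{\lambda_0}^m\partial_\nu U\Big)dX=\sum_i\int\Psi_i\cdot\Delta_{\lambda_i}P\nabla U\,dX.\tag{4.2}
$$

*Proof.* Suppose that $\nu$ is not aligned. By compactness, there is $r'>r$ such that each hyperplane $\{y=t\}$, $|t|\le r$, meets the interior of a simplex within $B_{r'}$. If $P\nabla U=0$ in $B_{r'}$, then $U$ is a function of $y$ there. It is a polynomial near each $t\in[-r,r]$, and hence a single polynomial in $B_r$. Statement 1 follows by comparing two seminorms on a finite-dimensional space.

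In particular, a function of $S$ with $P\nabla U\equiv0$ is a polynomial in $y$ of degree at most $m$. Since $Iq_\nu+w$ stays at bounded distance from $q_\nu$, this gives $\gamma(\nu)>0$. It also shows that $\int_Y|P\nabla w|^2$ is positive definite on $S_\sharp/\mathbb R$, so $\gamma$ is continuous at $\nu$.

Suppose now that $\nu$ is aligned. The lattice translates of the corresponding hyperplane also avoid all open simplices. They therefore form a discrete, equally spaced family. Interpolate $q_\nu$, as a function of $y$, by continuous piecewise polynomials of degree $m$ on this one-dimensional grid. The result $\tilde q\in S$ satisfies $P\nabla\tilde q=0$ and $\tilde q-Iq_\nu\in S_\sharp$. Hence $\gamma(\nu)=0$. As $\gamma$ is nonnegative and upper semicontinuous, it is continuous at such points too.

It remains to prove statement 2. Denote the left-hand side of (4.2) by $\mathcal L(U)$. We claim that $\mathcal L(U)=0$ whenever $P\nabla U$ is periodic.

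For such a $U$, each $\Delta_\lambda U$, $\lambda\in\Lambda$, is a polynomial in $y$ of degree at most $m$. Choose a polynomial $Q(y)$ of degree at most $m+1$ with $\Delta_{\lambda_0}Q=\Delta_{\lambda_0}U$. Since $\Delta_\lambda IQ=\Delta_\lambda Q$, each $\Delta_\lambda(U-IQ)$ is a $\lambda_0$-periodic polynomial in $y$, and so a constant. These constants are additive in $\lambda$. Therefore

$$U=IQ+\text{a linear function}+\text{an element of }S_\sharp.$$

The field $\zeta$ is tangential and has mean zero. By optimality of $w$, it is orthogonal to $\nabla S_\sharp$. Thus $\mathcal L$ annihilates the last two terms. Write $Q=sq_\nu+{}$lower order terms. For $U=IQ$, both terms in $\mathcal L$ then equal $s\gamma|Y|$. This proves the claim.

Identify $S$ with the space of all families of nodal values. It is the algebraic dual of the space of functionals that involve finitely many nodes. The functionals of the form on the right of (4.2) make up a subspace of the latter. If $\mathcal L$ were outside this subspace, some $U\in S$ would annihilate the subspace but not $\mathcal L$. This contradicts the claim. ∎

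For the lower bound, let $(\theta_h,u_h)$ be admissible with $u_h\in V_h$. Let $D$ be the unit ball of $\mathbb R^{N-1}$. For $z\in\Gamma$, define

$$C_h(z)=\{x:|d(x)|<\rho,\ |\Pi x-z|<\varepsilon\},$$

$$
E_h^1(z)=\frac1{|D|\varepsilon^{N+1}}\int_{C_h(z)}a_hB\Big(\frac{\nabla u_h}{a_h},e\Big)dx,\qquad E_h^2(z)=\frac1{|D|\varepsilon^{N+1}}\int_{C_h(z)}|g||a_h-\hat a|\,dx,
$$

and $E_h=E_h^1+E_h^2$.

**Lemma 4.2.** *Fix $z\in\Gamma\cap U_j$, and evaluate $\nu,k,\ell$ at $z$. Then*
$$\liminf_{h\to0}E_h(z)\ge Kk\ell^2.$$
*If $E_h(z)\to Kk\ell^2$ along a sequence, then along that sequence $E_h^i(z)\to J_i(a_*)k\ell^2$ for $i=1,2$, and*

$$
a_h(z+\varepsilon\xi)\to a_*(\xi\cdot\nu/\ell)\quad\text{in }L^1_{loc}(\mathcal C),\qquad\mathcal C=\{\xi:|P_\nu\xi|<1\}.\tag{4.3}
$$

*For $\ell=0$, the limit in (4.3) means $H(\xi\cdot\nu)$.*

*Proof.* Changing the signs of the states if necessary, we may assume $\varsigma=1$. Put $y=\xi\cdot\nu$ and

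$$\tilde u_h(\xi)=\varepsilon^{-1}u_h(z+\varepsilon\xi),\qquad\tilde a_h(\xi)=a_h(z+\varepsilon\xi).$$

Every compact subset of $\mathcal C$ eventually lies in $(C_h(z)-z)/\varepsilon$. On such a set the rescaled mesh is $\xi_h+\delta\mathcal T^j$ for some $\xi_h$, and, uniformly,

$$e(z+\varepsilon\xi)=\mu\nu+O(\varepsilon),\qquad\varepsilon^{-1}g(z+\varepsilon\xi)\to ky.$$

Also $\hat a(z+\varepsilon\xi)\to H(y)$ a.e. If $\ell=0$, the lower bound is trivial, and $E_h^2(z)\to0$ implies (4.3). So assume $\ell>0$, and consider a sequence along which $E_h(z)$ is bounded. All norms below are taken on compact subsets of $\mathcal C$.

*Step 1: compactness.* Set $\eta_h=\nabla\tilde u_h/\tilde a_h-e(z+\varepsilon\,\cdot)$ and $G_h=\{|\eta_h|\le\delta^{m/2}\}$. By (2.4), $\int\min\{|\eta_h|^2,|\eta_h|\}\le C\delta^{2m}$. Therefore

$$
\|\eta_h\|_{L^2(G_h)}\le C\delta^m,\qquad\|\eta_h\|_{L^1(G_h^c)}=o(\delta^m),\qquad\|\nabla\tilde u_h-\mu\tilde a_h\nu\|_{L^1}\le C\delta^m.\tag{4.4}
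$$

In particular, $\|P\nabla\tilde u_h\|_{L^1}\le C\delta^m$.

Choose $\varrho\in C_c^\infty(\mathbb R^N)$ whose convolution reproduces polynomials of degree at most $m-1$. Let $F_h=\delta^{-N}\varrho(\cdot/\delta)*\nabla\tilde u_h$. Lemma 4.1(1), rescaled and translated, gives

$$
|F_h-\nabla\tilde u_h|(\xi)+\delta^m|\nabla^mF_h|(\xi)\le C\delta^{-N}\int_{B_{C\delta}(\xi)}|P\nabla\tilde u_h|.
$$

Hence $F_h$ is bounded in $W^{m,1}_{loc}(\mathcal C)$, and $F_h-\nabla\tilde u_h\to0$ in $L^1_{loc}$. Along a subsequence, $\tilde a_h\to\tilde a$ and $\nabla\tilde u_h\to\mu\tilde a\nu$ in $L^1_{loc}$. Since the last limit is a gradient, $\tilde a$ depends only on $y$.

*Step 2: the tangential error detects $\tilde a^{(m)}$.* Let $\zeta_h(\xi)=\zeta((\xi-\xi_h)/\delta)$. We claim that, for $\varphi\in C_c^\infty(\mathcal C)$,

$$
\delta^{-m}\int\varphi\,\zeta_h\cdot\nabla\tilde u_h\,d\xi\to(-1)^m\mu\gamma\int\tilde a\,\partial_\nu^m\varphi\,d\xi.\tag{4.5}
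$$

Apply (4.2) to $U(X)=\delta^{-1}\tilde u_h(\xi_h+\delta(\lambda+X))$, multiply by $\delta^{N-m}\varphi(\xi_h+\delta\lambda)$, and sum over $\lambda\in\Lambda$. Three terms arise.

After one summation by parts, the right-hand side is $O(\delta^{1-m}\|P\nabla\tilde u_h\|_{L^1})=O(\delta)$. Since $\zeta$ is tangential, the first term on the left equals the left-hand side of (4.5), up to an error of the same size. After $m$ summations by parts, the term that is subtracted from it converges to

$$\frac{(-1)^m\mu\gamma}{(\lambda_0\cdot\nu)^m}\int\tilde a\,(\lambda_0\cdot\nabla)^m\varphi\,d\xi.$$

Tangential derivatives of $\varphi$ contribute nothing here, because $\tilde a=\tilde a(y)$. This proves (4.5).

*Step 3: the energy.* On $G_h\cap\operatorname{supp}\varphi$, (2.3) bounds the Bregman term $B$ from below by $(1-o(1))\frac12\mu^{p-2}|P\eta_h|^2$. Moreover,

$$
\frac{\mu^{p-2}}2\delta^{-2m}|P\eta_h|^2\ge\mu^{p-1}\delta^{-m}\varphi\,\zeta_h\cdot\eta_h-\frac{\mu^p}2\varphi^2|\zeta_h|^2 .
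$$

Multiply by $\tilde a_h$ and integrate over $G_h$. We have $\tilde a_h\zeta_h\cdot\eta_h=\zeta_h\cdot\nabla\tilde u_h+O(\varepsilon)$, and $|\zeta_h|^2$ converges weakly-$*$ to $\gamma$. Using (4.4), (4.5) and the strong convergence of $\tilde a_h$, we obtain

$$
|D|\liminf E_h^1(z)\ge\mu^p\gamma\int_{\mathcal C}\Big((-1)^m\tilde a\,\partial_\nu^m\varphi-\tfrac12\tilde a\varphi^2\Big)d\xi.
$$

Taking the supremum over $\varphi$ shows that $\tilde a^{(m)}\in L^2(\mathbb R)$ and $\liminf E_h^1(z)\ge2\mu^p\gamma J_1(\tilde a)$. Exhausting $\mathcal C$ by compact sets gives $\liminf E_h^2(z)\ge kJ_2(\tilde a)$. Since $2\mu^p\gamma=k\ell^{2m+1}$, these bounds read

$$\liminf E_h^i(z)\ge k\ell^2J_i\big(\tilde a(\ell\,\cdot)\big),\qquad i=1,2.$$

Their sum is at least $Kk\ell^2$. By Proposition 3.1, equality forces $\tilde a(\ell\,\cdot)=a_*$. Since the argument applies to every subsequence, all the assertions follow. ∎

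**Lemma 4.3.** *We have $\limsup_{h\to0}\varepsilon^{-2}(\mathcal F_h^*-\hat{\mathcal F})\le KM$.*

*Proof.* Let $\phi$ be the convolution of $a_*$ with a smooth even probability density that is positive exactly on a small interval $(-r,r)$. Then $1\le\phi\le A$, $\phi=H$ outside a bounded interval, and $\int(\phi-H)=0$. If $\phi(t)\in\{1,A\}$, then $a_*$ is constant on $(t-r,t+r)$, and so $\phi^{(m)}(t)=0$.

Fix a smooth positive function $L$ on $\Gamma$. On each $\Gamma\cap U_j$, fix a smooth compactly supported map $z\mapsto w(z,\cdot)\in S_\sharp$. Let $Q(z)$ be the average in (3.2) for $\nu=\nu(z)$ and this choice of $w$.

For $|\tau|\le1$, put $\phi_\tau(z,y)=\phi((y+\tau)/L(z))$. The shift $\tau$ will be used to meet the volume constraint. We have $\int(\phi_\tau-H)\,dy=c\tau$, and there is $R$ such that $\phi_\tau=H$ for $|y|\ge R$. Let $\Sigma_h$ be the union of the simplices that meet $\{|d|\le R\varepsilon\}$. Below, $\phi_\tau$ and its derivatives are evaluated at $(\Pi x,d(x)/\varepsilon)$, and the estimates are uniform in $\tau$.

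*Step 1: the state.* Take a cutoff $\chi$ supported in $(-\rho/2,\rho/2)$ and equal to $1$ near $0$. Define

$$
v=\hat u+\varsigma\mu\varepsilon\chi(d)\int_{-\infty}^{d/\varepsilon}\big(\phi_\tau(\Pi x,y)-H(y)\big)\,dy,
$$

$$
u_h=I_hv+\varsigma\mu h\delta^mI_h\Big[\partial_y^m\phi_\tau\;w\Big(\Pi x,\frac{x-x_h^j}h\Big)\Big].
$$

The last term is summed over $j$ and is supported in $\Sigma_h$.

In $\Sigma_h$ we can write $v=v_0+\varsigma\mu W$, where

$$v_0=\hat u-\varsigma\mu\int_0^dH\,dy,\qquad W=\varepsilon\Big(-R+\int_{-R}^{d/\varepsilon}\phi_\tau(\Pi x,y)\,dy\Big).$$

By (4.1), $v_0$ is $C^{1,1}$ and $\nabla v_0=0$ on $\Gamma$. Hence $\nabla I_hv_0=O(\varepsilon)$ in $\Sigma_h$. The function $W$ is smooth, with

$$
\nabla W=\phi_\tau\nu+O(\varepsilon),\qquad\nabla^{m+1}W=\varepsilon^{-m}\big(\partial_y^m\phi_\tau\,\nu^{\otimes(m+1)}+O(\varepsilon)\big).
$$

On a simplex $T$, freeze $\partial_y^m\phi_\tau$ and $\nu$ at the barycenter, and call the latter value $\nu_T$. Then $W-\varepsilon^{-m}\partial_y^m\phi_\tau\,q_{\nu_T}$ has derivatives of order $m+1$ bounded by $C\varepsilon^{-m}\delta$. The interpolation estimate and $\varepsilon\le\delta^{m+1}$ now give

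$$
\frac\varsigma\mu\nabla u_h=\phi_\tau\nu+\delta^m\partial_y^m\phi_\tau\,Z_h+O(\delta^{m+1})\quad\text{in }\Sigma_h.\tag{4.6}
$$

Here $Z_h$ is uniformly bounded. On the simplices contained in $U_j$, it equals

$$\nabla_X\big(Iq_\nu-q_\nu+w(\Pi x,\cdot)\big)(X),\qquad X=(x-x_h^j)/h,\quad\nu=\nu(\Pi x).$$

*Step 2: the design.* On each simplex $T\subset\Sigma_h$, let $a_h^\sharp=\varsigma\mu^{-1}\nu_T\cdot\nabla u_h$. This is a polynomial of degree at most $m-1$, and by (4.6),

$$|a_h^\sharp-\phi_\tau|\le C\delta^m\big(|\partial_y^m\phi_\tau|+\delta\big).$$

Let $r_h$ be the supremum, over $\Sigma_h$ and $\tau$, of the distance from $a_h^\sharp$ to $[1,A]$. For each $\eta>0$, on the set where $|\partial_y^m\phi_\tau|\ge\eta$, the values of $\phi_\tau$ stay in a compact subset of $(1,A)$. It follows that $r_h=o(\delta^m)$. Define

$$
a_h=1+\frac c2+\frac c{c+2r_h}\Big(a_h^\sharp-1-\frac c2\Big)\quad\text{in }\Sigma_h,
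$$

together with $a_h=\hat a$ in $\Omega_h\setminus\Sigma_h$ and $a_h=1$ in $\Omega\setminus\Omega_h$. Then $\theta_h\in\Theta_h$ and $0\le\theta_h\le1$. In $\Sigma_h$ we have $|a_h-a_h^\sharp|\le r_h$.

The excess volume depends continuously on $\tau$, and

$$\int_\Omega(a_h-\hat a)\,dx=\varepsilon\big(c\tau|\Gamma|+O(\delta^m)\big)+O(h^2).$$

So it vanishes for some $\tau=\tau_h\to0$. With this choice the pair is admissible, and the last term of (2.2) is zero.

*Step 3: the energy.* Outside $\Sigma_h$, on the simplices that meet $\{|d|\le\rho/2\}$, we have $\nabla u_h-\nabla\hat u=O(h+\varepsilon|\tau_h|)$. On the remaining simplices, $u_h=I_h\hat u$. By (H3), the contribution of $\Omega\setminus\Sigma_h$ to (2.2) is $O(h^2+\varepsilon^2\tau_h^2)=o(\varepsilon^2)$.

In $\Sigma_h$, the choice of $a_h$ removes the normal error:

$$\frac{\nabla u_h}{a_h}-e=\varsigma\mu\delta^m\frac{\partial_y^m\phi_\tau}{\phi_\tau}P_\nu Z_h+o(\delta^m).$$

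Thus, by (2.3),

$$a_hB\Big(\frac{\nabla u_h}{a_h},e\Big)=\frac{\mu^p}2\,\varepsilon\,\frac{|\partial_y^m\phi_\tau|^2}{\phi_\tau}\,|P_\nu Z_h|^2+o(\varepsilon).$$

Over compact subsets of $\Gamma\cap U_j$, we average $|P_\nu Z_h|^2$ on period cells, which have size $h\ll\varepsilon$. This replaces it by $Q$. The rest of $\Gamma$ has arbitrarily small measure, and $Z_h$ is bounded there. Using also $g=kd+o(|d|)$, we obtain

$$
\limsup_{h\to0}\frac{\mathcal F_h^*-\hat{\mathcal F}}{\varepsilon^2}\le\int_\Gamma\Big(2\mu^pQL^{1-2m}J_1(\phi)+kL^2J_2(\phi)\Big)dz.
$$

We can make $Q$ as close to $\gamma(\nu)$ in $L^1(\Gamma)$ as we wish. To do so, choose a nearly optimal piecewise constant map $z\mapsto w(z,\cdot)$, and approximate it in $L^2$ by smooth compactly supported maps.

Next let $\phi\to a_*$. Then, for fixed $\eta>0$, let $L\to\ell+\eta$ a.e., with $\eta\le L\le C$. Since $2\mu^p\gamma\le k(\ell+\eta)^{2m+1}$, the limit of the right-hand side is at most $K\int_\Gamma k(\ell+\eta)^2dz$. Letting $\eta\to0$ proves the lemma. ∎

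*Proof of Theorem 3.1.* The normal of a compact hypersurface takes every direction up to sign. The set of points of $\Gamma$ whose normal is aligned for none of the $\mathcal T^j$ is therefore open and nonempty. By Lemma 4.1, $M>0$.

Uniformly for $x$ in the tube, the set $\{z\in\Gamma:x\in C_h(z)\}$ has surface measure $|D|\varepsilon^{N-1}(1+o(1))$. Fubini's theorem and (2.2) give

$$
\int_\Gamma E_h\,dz\le(1+o(1))\,\varepsilon^{-2}\big(\mathcal F(\theta_h,u_h)-\hat{\mathcal F}\big)\tag{4.7}
$$

for any admissible pairs with $u_h\in V_h$. Fatou's lemma and Lemmas 4.2 and 4.3 now prove (3.5).

Take pairs as in the second part of the theorem. By Lemma 4.2 and dominated convergence, the negative part of $E_h-Kk\ell^2$ tends to zero in $L^1(\Gamma)$. By (4.7), the integral of $E_h-Kk\ell^2$ has nonpositive upper limit. Hence $E_h\to Kk\ell^2$ in $L^1(\Gamma)$. It suffices to prove (3.6) and (3.7) along subsequences on which this convergence holds a.e.

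Apply Lemma 4.2 and Fatou's lemma to $E_h^1$ and $E_h^2$ separately. The first two terms of (2.2), divided by $\varepsilon^2$, then have lower limits at least $J_1(a_*)M$ and $J_2(a_*)M$. Their sum has upper limit at most $KM$, so both converge to these values. With (3.4), this is (3.7).

For $R>0$, the quantities

$$\varepsilon^{-N}\int_{C_h(z)\cap\{|d|<R\varepsilon\}}|\theta_h-\theta_h^\circ|\,dx$$

are bounded uniformly in $z$ and $h$. They tend to zero for a.e. $z$, by (4.3) and the continuity of $\ell$ on each $\Gamma\cap U_j$. Integrating in $z$ gives

$$\int_{\{|d|<R\varepsilon\}}|\theta_h-\theta_h^\circ|\,dx=o(\varepsilon).$$

For large $R$, we have $\theta_h^\circ=\hat\theta$ on $\{|d|\ge R\varepsilon\}$. By (H2) and (2.2), the integral over this set is at most $C\varepsilon/R$. Letting $R\to\infty$ proves (3.6). ∎

*Remark* 4.1. The lower bound is local. Suppose that a solution with $\mu>0$ has composite zones, but also contains a piece of interface near which the local conditions in (H1), (H2) and (H4) hold. The same argument gives $\liminf\varepsilon^{-2}(\mathcal F_h^*-\hat{\mathcal F})\ge K\int k\ell^2$, where the integral is over that piece. We do not claim a matching upper bound in this situation.

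*Proof of Theorem 3.2.* For $r>0$, solve $b''+tb=0$ with $b(-r)=1$ and $b'(-r)=0$. On $(-r,0]$ the solution increases, and $b(0)\ge1+r^3/3$. For $t>0$ we have $b''\le-t$ as long as $b'\ge0$. Hence $b'$ has a first positive zero $t_+(r)$, which is simple and so depends continuously on $r$.

The value $b(t_+(r))$ tends to $1$ as $r\to0$ and to infinity as $r\to\infty$. It therefore equals $\sqrt A$ for some $r$. This gives (3.8), with $t_-=-r$.

Put $\psi=b'/b$ on $[t_-,t_+]$ and $\psi=0$ elsewhere. Then $\psi$ is Lipschitz, and $\psi'+\psi^2+t=0$ on $(t_-,t_+)$. Completing the square and integrating by parts, we find for every competitor $a$

$$
J(a)=\int_{\mathbb R}\frac{(a'-2\psi a)^2}{4a}\,dt+\int_{\mathbb R\setminus[t_-,t_+]}|t||a-H|\,dt+\frac{At_+^2-t_-^2}2.
$$

Both integrals vanish for the function equal to $b^2$ on $[t_-,t_+]$ and to $H$ elsewhere. This identifies $a_*$ and $K$.

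In tubular coordinates,
$$|\{\theta_h^\circ>s\}\triangle\omega|=\varepsilon|t_s|\int_\Gamma\ell\,dz+O(\varepsilon^2).$$
For small $\eta>0$, (3.6) gives

$$
\big|\{\theta_h>s\}\triangle\{\theta_h^\circ>s\}\big|\le\eta^{-1}o(\varepsilon)+C\varepsilon\,(t_{s+\eta}-t_{s-\eta}).
$$

Dividing by $\varepsilon$, and letting $h\to0$ and then $\eta\to0$, proves (3.9).

It remains to show that $s_*<1/2$. The function $E=(b')^2$ satisfies $E'=-t\,a_*'$. It increases from $0$ to $E_0=b'(0)^2$ on $[t_-,0]$ and decreases back to $0$ on $[0,t_+]$. Use $E$ as the variable on each of these two branches. Since $a_*'=2\sqrt{a_*E}$, we get

$$
t(E)^2=\int_E^{E_0}\frac{dr}{\sqrt{r\,a_*(t(r))}},\qquad\Big|\frac{da_*}{dE}\Big|=\frac1{|t(E)|}.
$$

On the left branch $a_*<a_*(0)$, and on the right branch $a_*>a_*(0)$. So, at equal values of $E<E_0$, $|t|$ is strictly larger on the left. Integrating the second identity gives $a_*(0)-1<A-a_*(0)$, which is $s_*<1/2$. Finally, $s_*>0$ because $b(0)>1$. ∎

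## 5. The case of a ball

Let $\Omega$ be the unit ball, $f=1$, and $r_0=(1-\kappa/|\Omega|)^{1/N}$. Conditions (2.1) hold with

$$
\omega=\{r_0<|x|<1\},\qquad\hat\sigma=-\frac xN,\qquad\mu=\Big(\frac{r_0}N\Big)^{\frac1{p-1}},\qquad\hat u(x)=\int_{|x|}^1H(r-r_0)\Big(\frac rN\Big)^{\frac1{p-1}}dr.
$$

The better material lies in the outer annulus, where the flux is largest. The formula printed in [9, section 5] places it at the center, which does not agree with (2.1).

Assumptions (H1) and (H2) hold, with $k=\mu/N$. Assumption (H3) holds for every $p$ on quasi-uniform meshes whose boundary lies within $Ch^2$ of the sphere. Only the origin needs attention. The integrand in (H3) is $O(h^{p'})$ for $|x|\le Ch$, and it is $O(h^2|x|^{p'-2})$ for $Ch\le|x|\le r_0/2$.

Since $\mu^p=\mu r_0/N$, formula (3.3) becomes

$$\ell=\big(2r_0\gamma(\nu)\big)^{1/(2m+1)}.$$

For fixed $c$, the limiting layer therefore does not depend on $p$.

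Now take $N=2$ and $m=1$. Suppose that near $\Gamma$ the reference mesh is the lattice triangulation formed by the translates of a triangle $T$ and of $-T$. Let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the edge vectors of $T$. All vertices are equivalent under the lattice, so $S_\sharp$ contains only the constants. Computing the tangential slope of $Iq_\nu$ by Cramer's rule gives a Vandermonde determinant, and

$$
\gamma(\nu)=\Big(\frac{(\mathbf e_1\cdot\nu)(\mathbf e_2\cdot\nu)(\mathbf e_3\cdot\nu)}{4|T|}\Big)^2.\tag{5.1}
$$

For equilateral triangles of side $h$, let $\varphi$ be the angle between $\nu$ and an edge. Then $\gamma=\cos^2(3\varphi)/48$, and the limiting layer has thickness

$$
(t_+-t_-)\Big(\frac{r_0}{24}\Big)^{1/3}|\cos3\varphi|^{2/3}\,h^{2/3}.
$$

It consists of six crescents, which pinch off where the circle is parallel to a mesh line. The energy error is

$$
\mathcal F_h^*-\hat{\mathcal F}\sim\frac{(At_+^2-t_-^2)\,\mu\,r_0^{5/3}}{4\cdot24^{2/3}}\Big(\int_0^{2\pi}|\cos\varphi|^{4/3}\,d\varphi\Big)\,h^{4/3}.\tag{5.2}
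$$

These formulas are asymptotic, and we report no computations. The number of elements across the layer grows only like $h^{-1/3}$, so fine meshes will be needed to observe the profile.
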